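# Nonparametric Estimation of Spatial Treatment Effect Boundaries under Overlap: The Exact Minimax Exponent for Randomly Placed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

When many point sources affect the same locations, can one map of outcomes reveal where the effect of a given source ends? I study a planar Gaussian regression model in which every source has its own unknown decay curve. Effects add up, depend only on distance, and vanish beyond a known range. The curves are monotone with two bounded derivatives, and the curve of interest crosses its threshold at a nondegenerate slope. Sources and observations are placed independently and uniformly over a growing region.

Let $n$ be the expected number of observations within range of a source, and let $\kappa$ be the mean number of sources that reach a location. Suppose that $\kappa/\log n\to t>0$ and that the number of sources is at most polynomial in $n$. Conditional on the source positions, the minimax error for the boundary of a given source is

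$$n^{-\min\{1/3,\ (1-t)_+/2\}+o_p(1)}.$$

Overlap leaves the exponent unchanged up to $\kappa=\frac13\log n$. It then reduces the effective sample size to $ne^{-\kappa}$, and it rules out every polynomial rate from $\kappa=\log n$ onward.

## 1 Introduction

Power plants, stores and transit stops rarely act in isolation. A location near one of them is usually within reach of several others, each with its own strength and rate of decay. A regulator who draws a buffer zone around one plant needs the boundary of that plant, but the data record only the sum of all effects.

Kikuchi (2025) defines a spatial boundary as the distance at which an effect falls to a given fraction of its level at the source. He estimates it by regressing outcomes on distance to the nearest source, and lists additive models with several sources as an open direction. Such models raise a basic difficulty. Their many regressors are all functions of two coordinates, and no location near the source of interest need be free of other sources. This paper determines how much overlap the data can bear.

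### 1.1 Main Findings

The findings hold under Assumptions 2.1–2.3: additive, radial, smooth effects of bounded range, and uniformly random placement. Here $n$ counts observations per source footprint, $\kappa$ is the mean overlap, and $\kappa/\log n\to t$.

**Finding 1: Overlap amplifies errors by the factor $e^{\kappa/2+o(\kappa)}$.** Apart from a negligible remainder, an error in the outcome map produces an error at most this many times larger in the curve of a given source. The constant $1/2$ is exact (Theorems 3.2 and 3.3).

**Finding 2: Boundary estimation has three regimes** (Theorem 4.1).

| Overlap | Minimax error, up to a factor $n^{o_p(1)}$ |
|---|---|
| $0<t\le 1/3$ | $n^{-1/3}$ |
| $1/3\le t\le 1$ | $(ne^{-\kappa})^{-1/2}$ |
| $t\ge1$ | $1$ |

**Finding 3: Uncontaminated observations are unnecessary.** With probability tending to one, no location is exposed to the source of interest alone. Its boundary is nevertheless estimable at a polynomial rate whenever $t<1$.

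### 1.2 Contributions

**1. A sharp limit on attribution.** I give matching upper and lower minimax exponents for the boundary of an individual source. They depend on the overlap and not on the total number of sources.

**2. A comparison principle for random placement.** In a log-determinant sense, randomly placed sources are at least as distinguishable as they would be if each had exclusive use of one angular sector of spatial frequencies (Lemma A.4). This reduces the problem to one-dimensional potential theory and yields both bounds on the amplification factor.

### 1.3 Relation to Literature

#### 1.3.1 Spatial Treatment Effects

Butts (2021) and Kikuchi (2025) estimate a single curve in a single distance. Pollmann (2026) and Wang et al. (2025) allow overlapping treatments and use random assignment to estimate effects averaged over sites. Faridani and Leung (2026) obtain minimax rates for an average uncontaminated effect, using a design that keeps sites apart. My target belongs to one site, and all sites are treated.

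#### 1.3.2 Additive Models and Inverse Problems

Additive regression with growing numbers of components has been studied by Wahl (2014) and Ferrere, Gamboa and Loubes (2026), following Stone (1985). Recovering a component requires conditions that keep the component spaces apart. Their failure is called concurvity (Buja, Hastie and Tibshirani, 1989). Here the separation is exponentially small, and computing it is the main task.

The closest analytic work I know is Ammari and Sini (2026). They prove stable recovery of the signals of a fixed array of acoustic point sources in three dimensions, with a constant that depends on the array. Theorem 3.1 is a planar version of their uniqueness argument. I know of no earlier determination of the exponential rate under growing overlap.

#### 1.3.3 Borrowed Techniques

Lemma A.4 adapts the subharmonicity method of Herman (1983). The first half of Lemma A.7 is a Gaussian form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The potential in Appendix A.2 comes from a constrained equilibrium problem of the kind introduced by Rakhmanov (1996). Shah and Urschel (2026) study related exponential rates for one-dimensional Fourier matrices. The passage from stability to a linear estimator follows Donoho (1994).

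### 1.4 Roadmap

Section 2 sets up the model. Section 3 treats identification and stability, and Section 4 derives the minimax exponent. Section 5 relaxes two assumptions, and Section 6 concludes. The Appendix proves Theorems 3.2 and 3.3.

## 2 Theoretical Framework

### 2.1 Data Generating Process

Distance is measured in units of a known upper bound on the range of the effects.

**Assumption 2.1 (Sampling).** The observed source positions $s=(s_1,\dots,s_J)$ are independent and uniform on $[0,L]^2$. The locations $X_1,\dots,X_{n_{\rm tot}}$ are independent of $s$ and of each other, and uniform on $\Omega=[-2,L+2]^2$. Outcomes are

$$Y_i=\mu(X_i)+\sum_{j=1}^J m_j(|X_i-s_j|)+\zeta_i .$$

The errors $\zeta_i$ are independent $N(0,\sigma^2)$ variables, independent of all positions, with $\sigma>0$ fixed.

The sample size per footprint and the overlap are

$$n=\frac{\pi\, n_{\rm tot}}{|\Omega|},\qquad \kappa=\frac{\pi J}{L^2}.$$

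### 2.2 Source-Specific Boundaries

Fix $\varepsilon\in(0,1)$. Kikuchi's definition, applied to the first source, gives

$$d^*=\inf\{d: m_1(d)\le\varepsilon\, m_1(0)\}.$$

Write $\|m\|_{C^2}$ for the largest of the suprema of $|m|$, $|m'|$ and $|m''|$. Fix an integer $p\ge0$ and constants $A>6$ and $0<a<\varepsilon^{2/3}$. The bounds on $A$ and $a$ leave room to perturb the curve $(1-d)_+^3$.

**Assumption 2.2 (Decay Curves and Baseline).**

1. Each $m_j\in C^2[0,\infty)$ is nonincreasing, vanishes on $[1,\infty)$, and has $\|m_j\|_{C^2}\le A$.
2. For $d\in[0,1]$, $|m_1(d)-\varepsilon m_1(0)|\ge a|d-d^*|$.
3. The unknown baseline $\mu$ is a polynomial of degree at most $p$, with $|\mu|\le A$ on $\Omega$.

**Assumption 2.3 (Asymptotics).** As $n\to\infty$, we have $L\to\infty$, $\log J=O(\log n)$ and $\kappa/\log n\to t\in(0,\infty)$.

The minimax risk at the observed positions is

$$\mathcal R_n(s)=\inf_{\hat d}\ \sup_{\mu,m_1,\dots,m_J}\ \mathbb E\big[\,|\hat d-d^*|\ \big|\ s\,\big],$$

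where the supremum is over Assumption 2.2.

### 2.3 Notation

I identify a curve with the radial function that it defines on $\mathbb R^2$. Let $H_r$ be the space of complex radial functions in $L^2(\mathbb R^2)$ supported in $\{|x|\le r\}$. Unmarked norms are $L^2$ norms. For a family $h\in H_r^J$, put

$$\|h\|^2=\sum_j\|h_j\|^2,\qquad Th=\sum_j h_j(\cdot-s_j).$$

The Fourier transform $\hat h_j(\xi)=\int h_j(x)e^{-\mathrm i\xi\cdot x}dx$ is an even entire function of $\rho=|\xi|$, also written $\hat h_j(\rho)$. The projection onto frequencies $|\xi|\le\rho$ is $P_\rho$, and $P_\rho^\perp=I-P_\rho$. The Bessel function of order zero is $\mathcal J_0$.

## 3 Nonparametric Identification

### 3.1 Identification of the Decay Curves

**Theorem 3.1 (Identification).** If the $s_j$ are distinct and Assumption 2.2 holds, the regression function on $\Omega$ determines $\mu$ and every $m_j$.

*Proof.* The outer margin of $\Omega$ determines $\mu$. Suppose that $Th=0$ with $h\in H_1^J$. Averaging $|\widehat{Th}|^2$ over the circle of radius $\rho$ gives

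$$\sum_{j,k}\hat h_j(\rho)\overline{\hat h_k(\rho)}\,\mathcal J_0(\rho|s_j-s_k|)=0 .$$

The matrix of this form tends to the identity as $\rho\to\infty$. Each $\hat h_j$ therefore vanishes for large $\rho$, and hence everywhere. ∎

### 3.2 The Strength of Identification

Identification alone says nothing about precision. The next two theorems measure how much the map can hide.

**Theorem 3.2 (Stability).** Let Assumptions 2.1 and 2.3 hold, and fix $\eta>0$ and $B\ge1$. With probability tending to one over $s$, every $h\in H_1^J$ and every polynomial $\mu$ of degree at most $p$ satisfy

$$\|h_1\|\le e^{(1/2+\eta)\kappa}\Delta,\qquad \|P^\perp_{\kappa^2}h_1\|\le e^{\eta\kappa}\Delta,$$

where $\Delta=\|\mu+Th\|_{L^2(\Omega)}+e^{-B\kappa}\|h\|$.

**Theorem 3.3 (Sharpness).** Let Assumptions 2.1 and 2.3 hold, and fix $\eta>0$ and $d_0\in(0,1)$. There is an $r<1$ such that, with probability tending to one over $s$, some real family $h\in H_r^J$ satisfies

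$$\max_j\|h_j\|_{C^2}\le1,\qquad h_1(0)\ge e^{-\eta\kappa},\qquad |h_1(d_0)|\le \frac{h_1(0)}{\kappa},\qquad \|Th\|\le e^{-(1/2-\eta)\kappa}.$$

*Remark 3.1.* A count explains the constant. On a square containing $N$ sources, the map has about $N\kappa x^2/4$ Fourier coefficients at frequencies below $\kappa x$. Each source's share is $\kappa x^2/4$. The transform of a curve of unit range can vanish at that many points for $x\le1$, stay bounded for $x\ge1$, and still reach $e^{\kappa/2}$ near the origin. The proofs show that random placement realizes this equal sharing.

## 4 Nonparametric Estimation

### 4.1 The Minimax Exponent

**Theorem 4.1 (Main Result).** Under Assumptions 2.1–2.3,

$$\frac{\log\mathcal R_n(s)}{\log n}\ \overset{p}{\longrightarrow}\ -\min\Big\{\frac13,\ \frac{(1-t)_+}{2}\Big\}.$$

*Remark 4.1.* For a source away from the edge, the expected number of observations exposed to it alone is $ne^{-(1+o(1))\kappa}$. This expectation comes from rare configurations. Cover the footprint by finitely many cells of diameter below one. With probability tending to one, each cell contains another source, so no such observation exists. The effective sample size in the middle regime is still $ne^{-\kappa}$.

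*Remark 4.2.* Kikuchi's rate $n^{-2/5}$ assumes that distance has a density bounded away from zero. Under uniform sampling in the plane, that density vanishes at the source. The term $n^{-1/3}$ is the resulting cost of estimating $m_1(0)$.

### 4.2 Boundary Estimator and Upper Bound

*Proof of the upper bound.* Let $g$ be radial with a $C^2$ profile, and let $0<\beta\le1$. Integrate $g$ against a kernel of size $O(1/\beta)$ on $[d+\beta,d+2\beta]$ that reproduces affine functions at $d$. Taylor's formula and Cauchy–Schwarz give

$$|g(d)|\le C\big(\beta^{-1}\|g\|+\beta^2\sup|g''|\big).$$

Apply this with $g=P_{\kappa^2}^\perp h_1$ and $\beta=n^{-1/6}$. Fourier inversion gives $\|P_{\kappa^2}h_1\|_{C^2}\le C\kappa^6\|h_1\|$. Theorem 3.2, with $B$ large, then yields

$$|h_1(d)|\le e^{2\eta\kappa}\Big[(e^{\kappa/2}+n^{1/6})\,\|\mu+Th\|_{L^2(\Omega)}+n^{-1/3}\max_j\|h_j\|_{C^2}\Big]$$

for all $d$, all real $C^2$ families $h\in H_1^J$ and all polynomials $\mu$ of degree at most $p$.

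By the Hahn–Banach theorem there are weights $w_d\in L^2(\Omega)$, not depending on the outcomes, such that for all these $h$ and $\mu$,

$$\|w_d\|\le e^{2\eta\kappa}(e^{\kappa/2}+n^{1/6}),\qquad \Big|h_1(d)-\int_\Omega w_d\,(\mu+Th)\Big|\le e^{2\eta\kappa}n^{-1/3}\max_j\|h_j\|_{C^2}.$$

Define

$$\hat m(d)=\frac\pi n\sum_i w_d(X_i)Y_i .$$

Its bias is at most $Ae^{2\eta\kappa}n^{-1/3}$, and its variance is at most

$$\frac\pi n\|w_d\|^2\Big(\sigma^2+\sup_\Omega|\mu+Tm|^2\Big).\tag{1}$$

Chernoff's inequality and a union bound over unit cells show that, with probability tending to one, no location is reached by more than $C\log n$ sources. The root mean squared error of $\hat m(d)$ is then at most

$$\delta_n=e^{3\eta\kappa}\big(n^{-1/2}e^{\kappa/2}+n^{-1/3}\big).$$

Estimate the boundary by rearrangement (see Chernozhukov, Fernández-Val and Galichon, 2009). Let $\hat d$ be the fraction of the grid points $d=i/\lceil n\rceil$, $1\le i\le\lceil n\rceil$, at which $\hat m(d)>\varepsilon\hat m(0)$. By Chebyshev's inequality and Assumption 2.2, the point $d$ is misclassified with probability at most $\min\{1,\,4\delta_n^2/(a|d-d^*|)^2\}$. Summing over the grid gives

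$$\mathbb E\big[|\hat d-d^*|\mid s\big]\le C(\delta_n+1/n).$$

Since $\eta$ is arbitrary and $\mathcal R_n\le1$, the upper bound follows. ∎

### 4.3 Lower Bound

*Proof of the lower bound.* Take $\mu=0$ and give every source the curve $m^\circ(d)=(1-d)_+^3$. Its boundary is $d_0=1-\varepsilon^{1/3}$.

For each $r<1$ there is a $c_0>0$ such that the curves $m^\circ+g_j$ satisfy Assumption 2.2 whenever $g\in H_r^J$ is real and $\max_j\|g_j\|_{C^2}\le c_0$. Indeed, $\|m^\circ\|_{C^2}=6$, the slope of $m^\circ$ is at most $-3(1-r)^2$ on $[0,r]$, and $|m^\circ(d)-m^\circ(d')|\ge(1-d')^2|d-d'|$ on $[0,1]$.

Such a perturbation moves the boundary by at least $|g_1(d_0)-\varepsilon g_1(0)|/A$. The Kullback–Leibler divergence between the two sample laws is $n\|Tg\|^2/(2\pi\sigma^2)$. Le Cam's two-point bound therefore gives

$$\mathcal R_n(s)\ge c\,|g_1(d_0)-\varepsilon g_1(0)|\qquad\text{if }\ \|Tg\|\le Cn^{-1/2}.$$

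First perturb only source 1, by a smooth bump at the origin of width $n^{-1/6}$ and height $cn^{-1/3}$. This gives $\mathcal R_n\ge cn^{-1/3}$.

Next take $g=\theta h$, with $h$ from Theorem 3.3 and $\theta=c_0\min\{1,n^{-1/2}e^{(1/2-\eta)\kappa}\}$. This gives $\mathcal R_n\ge c\,\theta e^{-\eta\kappa}$ with probability tending to one. Letting $\eta\downarrow0$ completes the proof. ∎

## 5 Extensions and Robustness

**Theorem 5.1 (Correlated Errors and Uneven Placement).** Modify Assumption 2.1 in two ways.

1. Given all positions, the errors have mean zero and a covariance matrix with largest eigenvalue at most $\sigma^2$.
2. The sources are independent, with a common density on $[0,L]^2$ bounded by $\bar c/L^2$ for a fixed $\bar c$.

Under Assumptions 2.2 and 2.3, the upper bound of Theorem 4.1 then holds with $\bar c\,t$ in place of $t$.

*Proof.* The first change leaves (1) valid. For the second, generate the sources by rejection sampling from $\lceil\bar cJ+J^{2/3}\rceil$ uniform proposals. With probability tending to one, at least $J$ are accepted. The index of the first accepted proposal is $O_p(1)$, and Theorem 3.2 applies to each fixed index. Give the unused proposals the zero curve and repeat Section 4.2. ∎

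## 6 Conclusion

For additive radial effects of bounded range and uniformly random sources, one cross-section locates an individual boundary at a polynomial rate exactly when the limiting ratio $\kappa/\log n$ is below one.

**Practical implications.** Once overlap is the binding constraint, the sample size needed for a given accuracy grows like $e^{\kappa}$, to first order in the exponent. Denser sampling therefore buys little tolerance for overlap.

**Future directions.** The theorem determines exponents and leaves subpolynomial factors open. For $t\ge1$ it excludes polynomial rates but does not decide whether slower consistent estimation is possible. Directional effects, such as prevailing winds, are outside the model.

## Appendix A: Proofs

### A.1 Conventions and Standard Facts

Limits are taken as $n\to\infty$ with all auxiliary parameters fixed, and inequalities are asserted for large $n$. Write $\operatorname{sinc}z=(\sin z)/z$. Radial Fourier multipliers act on families componentwise and commute with $T$. Also, $\|T\|\le\sqrt J$.

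**(F1) Paley–Wiener.** If $f\in H_r$, then $|\hat f(\rho)|\le\sqrt\pi\, r\|f\|e^{r|\operatorname{Im}\rho|}$. Conversely, an even entire function that is $O(e^{r|\operatorname{Im}\rho|})$ and lies in $L^2(\rho\,d\rho)$ is the transform of an element of $H_r$.

**(F2) Bessel's inequality.** We have $\|f\|^2=\frac1{2\pi}\int_0^\infty|\hat f|^2\rho\,d\rho$, $\hat f(\rho)=\int f(x)\mathcal J_0(\rho|x|)dx$ and $\mathcal J_0(x)^2\le\min(1,1/x)$. Hence orthonormal $f^i\in H_1^J$ satisfy $\sum_i\hat f^i(\rho)\hat f^i(\rho)^*\preceq(2\pi/\rho)I$.

**(F3) Kovrijkine (2001).** Let $f\in L^2$ be supported in $[-1,1]^2$. If $E$ fills at least a fraction $c$ of every axis-parallel square of side $l\ge1$, then $\|\hat f\|_{L^2(E)}\ge e^{-Cl}\|\hat f\|$, where $C$ depends only on $c$.

**(F4) Nazarov (1993).** A trigonometric polynomial of degree at most $q\ge1$ with supremum one has modulus at least $e^{-Cq}$ on at least half of each period. The constant is absolute.

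**(F5) Erdős–Turán** (Kuipers and Niederreiter, 1974, Chapter 2). For every $H\ge1$, any $l$ consecutive terms of $(\alpha i \bmod 1)_i$ have discrepancy at most

$$\frac CH+\frac Cl\sum_{1\le h\le H}\frac1{h\operatorname{dist}(h\alpha,\mathbb Z)}.$$

### A.2 A One-Dimensional Potential

Taking square roots with nonnegative real part, define

$$u(z)=\int_0^1\operatorname{Re}\sqrt{v^2-z^2}\;dv .$$

The identity $(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$ gives

$$|y|\le u(x+\mathrm iy)\le\int_0^1\sqrt{v^2+y^2}\,dv\le\tfrac12+|y|.\tag{2}$$

On the real line, $u(x)\ge\frac12-|x|$, and $u(x)=0$ for $|x|\ge1$.

Let $\nu$ be the image of $\pi^{-1}dv\,dw$ on $[0,1]\times[0,\infty)$ under $(v,w)\mapsto\sqrt{v^2+w^2}$. Its density is $(x/\pi)\arcsin\min(1,1/x)$. This equals $x/2$ on $[0,1]$ and never exceeds $\min(x,1)/2$. Integrating the elementary formula

$$\frac1\pi\int_0^\infty\log\Big|1-\frac{z^2}{v^2+w^2}\Big|\,dw=\operatorname{Re}\sqrt{v^2-z^2}-v$$

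over $v$ shows that

$$u(z)=\tfrac12+\int_0^\infty\log|1-z^2/x^2|\,d\nu(x).\tag{3}$$

Fix $b\ge1$. Call a set $\mathcal X\subset(0,b]$, depending on $\kappa$, *regular* if the points of $\pm\mathcal X=\mathcal X\cup(-\mathcal X)$ are $c/\kappa$-separated and

$$\sup_{x\le b}\big|\#(\mathcal X\cap[0,x])-\kappa\,\nu[0,x]\big|=o(\kappa).$$

Estimates below are uniform over collections of sets for which these conditions are uniform. Put

$$\Pi_{\mathcal X}(z)=\prod_{x\in\mathcal X}(z^2-x^2),\qquad U(z)=\int_0^b\log|z^2-x^2|\,d\nu(x).$$

**Lemma A.1 (Products).**

(i) If $\mathcal X$ is regular, then uniformly on compact sets,
$$\log|\Pi_{\mathcal X}(z)|=\kappa U(z)+\log\operatorname{dist}(z,\pm\mathcal X)+o(\kappa).$$
In particular, $\log|\Pi_{\mathcal X}'|=\kappa U+o(\kappa)$ on $\pm\mathcal X$.

(ii) There is an even entire function $W$ with $\log|W|=\kappa(u-U)+O(1)$ on compact subsets of $\{|z|<b\}$, and
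$$\log|W(z)|\le\kappa(u-U)(z)+C\log(\kappa+|z|)\quad\text{on }\mathbb C .$$

*Proof.* (i) In the sum of $\log|z-x|$ over $\pm\mathcal X$, replace each term by $\log\max(|z-x|,\delta)$. By regularity, the new sum is $\kappa U(z)+O(\delta\kappa)+o(\kappa)$. The $i$th nearest point to $z$ is at distance at least $c(i-1)/(2\kappa)$. Thus the terms other than the nearest change by $O(\delta\kappa)$ in total. Let $\delta\downarrow0$.

(ii) Define $x_i>b$ by $\kappa\nu[b,x_i]=i$, and set

$$W(z)=e^{\kappa(1/2-U(0))}\prod_{i\ge1}(1-z^2/x_i^2).$$

The counting function of the $x_i$ differs from $\kappa\nu[b,x]$ by at most one. By (3) and integration by parts, $\big|\log|W|-\kappa(u-U)\big|$ is at most the total variation of $x\mapsto\log|1-z^2/x^2|$ on $[b,\infty)$.

This function has at most two monotone pieces, because $|1-z^2/x^2|^2$ is quadratic in $x^{-2}$. Its variation is therefore

$$O\Big(\log(2+|z|)+\log^+\frac1{\operatorname{dist}(z,\pm[b,\infty))}\Big).$$

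This proves the first claim, and the second for $|\operatorname{Im}z|\ge1/\kappa$. In the remaining strip, use that $|W(x+\mathrm iy)|$ increases with $|y|$ and that $|\partial_y(u-U)|\le\pi/2$. ∎

For $r<1$ and $K\ge1$, let $\mathcal E\subset H_r$ be the spectral subspace of the quadratic form $\|P_{K\kappa}^\perp f\|^2$ for the interval $[0,e^{-4\kappa}]$. Define

$$\|f\|_u=\sup_{x\in\mathbb R}|\hat f(\kappa x)|e^{-\kappa u(x)}.$$

**Lemma A.2 (Sampling).** We have $\dim\mathcal E\le2K\kappa$. If $b=K+2+e/(1-r)$ and $\mathcal X\subset(0,b]$ is regular, then all $f\in\mathcal E$ satisfy

$$\|f\|\le e^{\kappa/2+o(\kappa)}\|f\|_u,\qquad \|f\|_u\le e^{o(\kappa)}\max_{x\in\mathcal X}|\hat f(\kappa x)|e^{-\kappa u(x)} .$$

*Proof.* On $\mathcal E$ we have $\|f\|^2\le2\|P_{K\kappa}f\|^2$. The dimension bound follows from (F2), and the first inequality from (2).

The function $\hat f$ is $2\|f\|$-Lipschitz on $\mathbb R$. If $|\hat f(\rho)|=\theta\|f\|$ at some $\rho\ge K\kappa$, integration over $[\rho,\rho+\theta/4]$ gives $c\theta^3\le e^{-4\kappa}$. Hence $|\hat f(\kappa w)|\le e^{-\kappa}\|f\|$ for real $|w|\ge K$.

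For real $|w|\le K$ outside $\pm\mathcal X$, put

$$Z=W\Pi_{\mathcal X},\qquad \varphi(z)=\hat f(\kappa z)\operatorname{sinc}\big((1-r)(z-w)\big)^{\lfloor\kappa\rfloor}.$$

Choose $b'\in[b-2,b-1]$ at distance at least $c/\kappa$ from $\mathcal X$. On $|z|=b'$, Lemma A.1 gives $|Z|\ge e^{\kappa u-o(\kappa)}$. On the same circle $(1-r)|z-w|\ge e$, so (F1) and (2) give $|\varphi|\le C\|f\|e^{\kappa u-\kappa}$. By the residue theorem,

$$\frac{\varphi(w)}{Z(w)}=\sum_{x\in\pm\mathcal X,\ |x|<b'}\frac{\varphi(x)}{Z'(x)(w-x)}+\frac1{2\pi\mathrm i}\oint_{|z|=b'}\frac{\varphi(z)\,dz}{Z(z)(z-w)} .$$

Multiply by $Z(w)$ and apply Lemma A.1. Together with the bound for $|w|\ge K$, this gives

$$\|f\|_u\le e^{o(\kappa)}\Big(\max_{x\in\mathcal X}|\hat f(\kappa x)|e^{-\kappa u(x)}+e^{-\kappa}\|f\|\Big).$$

The first inequality of the lemma absorbs the last term. ∎

### A.3 Assigning a Sector to Each Source

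Fix $\ell\ge10b$, and pack $[0,L]^2$ with a grid of squares of side $\ell$, called *blocks*. A block is *typical* if its number of sources $N$ is within $\kappa^{3/4}$ of $\kappa\ell^2/\pi$. By Chebyshev's inequality and $L\to\infty$, the expected number of sources outside typical blocks is $o(J)$.

Condition on which sources lie in which block. Within a block, label the sources $1,\dots,N$ in the order of their original indices. Their positions are independent and uniform in the block. A source is *interior* if it is farther than $2$ from the edge of its block. This fails with probability at most $8/\ell$.

Let $\Lambda=(2\pi/\ell)\mathbb Z^2$ and $\omega_k=(\cos\frac{2\pi k}N,\sin\frac{2\pi k}N)$. Assign to source $k$ the sector

$$S_k=\{\xi\in\Lambda:\ \xi\cdot\omega_k>\xi\cdot\omega_{k'}\text{ for all }k'\ne k\}.$$

**Lemma A.3 (Frequencies in a Sector).** In a typical block, all but $o(N)$ labels $k$, called *good*, have the following property. The numbers $|\xi|/\kappa\le b$ with $\xi\in S_k$ are distinct and contain a regular set $\mathcal X_k$, uniformly in $k$. If $b=1$, then $\mathcal X_k$ may be taken to consist of all of them.

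*Proof.* Rescale $\Lambda$ to $\mathbb Z^2$, so that radius $\kappa x$ becomes $\varrho=x\kappa\ell/(2\pi)$. For $x\le b$, the arcs of a sector have length at most $(1+o(1))\pi b/\ell<1/2$. The moduli of its lattice points therefore differ by at least $1/2$. This gives separation.

Consider the sectors centered within angle $\pi/4$ of the positive horizontal axis; the other three groups are treated identically. Such a sector has the form

$$\{(i,j):\ i\ge1,\ (\alpha-\beta)i<j<\alpha i\},\qquad \beta=(1+o(1))\,2\pi(1+\alpha^2)/N .$$

In the relevant columns $\beta i<1$. Column $i$ contains a point exactly when the fractional part of $\alpha i$ lies in $(0,\beta i)$.

Call $k$ good if $\operatorname{dist}(h\alpha,\mathbb Z)\ge\kappa^{-1/4}$ for all integers $1\le h\le\kappa^{1/8}$. The slopes $\alpha$ are $c/N$-separated, so each $h$ excludes $O(N\kappa^{-1/4}+h)$ labels. The total excluded is $o(N)$.

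For good $k$, (F5) gives discrepancy $o(1)$ on each run of $\lfloor\sqrt\kappa\rfloor$ columns, and $\beta i$ varies by $o(1)$ along a run. The first $i_0$ columns thus contain $\beta i_0^2/2+o(\kappa)$ points. Taking $i_0=\varrho/\sqrt{1+\alpha^2}+O(1)$ gives, uniformly in $x\le b$,

$$\#\{\xi\in S_k:|\xi|\le\kappa x\}=\kappa x^2/4+o(\kappa).$$

This proves the case $b=1$. In general, partition $(0,b]$ into intervals $I$ whose lengths tend to zero slowly. Since $d\nu\le(x/2)dx$, we can keep $\kappa\nu(I)$ points in each, up to a total error $o(\kappa)$. ∎

**Lemma A.4 (Sector Comparison).** Let $\Xi\subset\bigcup_kS_k$ be finite, and let $k(\xi)$ denote the sector of $\xi$. Let $(c_{\xi\xi'})$ be a deterministic matrix indexed by $\Xi$, with entries bounded by $C_*\ge1$. Suppose that $c_{\xi\xi'}=\mathbf 1\{\xi=\xi'\}$ whenever $k(\xi)=k(\xi')$. For independent uniform positions in a block, put

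$$M=\big(c_{\xi\xi'}\,e^{-\mathrm i\xi\cdot s_{k(\xi')}}\big)_{\xi,\xi'\in\Xi}.$$

Then $\mathbb E\log|\det M|\ge0$. For $y>0$, the expected number of singular values of $M$ below $e^{-y}$ is at most $|\Xi|\log(C_*|\Xi|)/y$.

*Proof.* Multiply row $\xi$ by $e^{\mathrm i\xi\cdot s_{k(\xi)}}$, and then replace each $s_k$ by $s_k+z\omega_k$. Call the resulting determinant $D(z)$.

The diagonal blocks are identity matrices. Every other entry depends on $z$ through the factor

$$\exp\big(\mathrm iz\,\xi\cdot(\omega_{k(\xi)}-\omega_{k(\xi')})\big),\qquad\text{where }\ \xi\cdot(\omega_{k(\xi)}-\omega_{k(\xi')})>0 .$$

Thus $D$ is entire and bounded in the upper half-plane. Moreover $D(\mathrm iv)\to1$ as $v\to\infty$, uniformly in the positions. By subharmonicity,

$$\log|D(\mathrm iv)|\le\frac1\pi\int_{\mathbb R}\frac{v}{x^2+v^2}\log|D(x)|\,dx .$$

The entries are $\ell$-periodic in each coordinate of each position. For real $x$, $|D(x)|$ therefore has the same law as $|\det M|$. Take expectations, which is permitted because $\log|D|$ is bounded above, and let $v\to\infty$. This proves the first claim.

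The second follows because every singular value is at most $C_*|\Xi|$. ∎

### A.4 Counting Unstable Directions

**Lemma A.5 (Low Frequencies).** Fix $r<1$, $K\ge1$ and $0<\gamma<1/4$. There is a subspace of $H_r^J$, of expected codimension $o(J\kappa)$, on which

$$\|f\|^2\le e^{(1+3\gamma)\kappa}\|Tf\|^2+Je^{6\kappa}\|P_{K\kappa}^\perp f\|^2 .$$

*Proof.* Take $b$ from Lemma A.2, and consider a typical block. For good $k$, the functionals $f\mapsto\hat f(\kappa x)e^{-\kappa u(x)}$, $x\in\mathcal X_k$, span the dual of $\mathcal E$. Select $\dim\mathcal E$ of them whose determinant has maximal modulus. Index them by their frequencies $\xi\in S_k$, and let $(f_\xi)$ be the dual basis of $\mathcal E$.

By Cramer's rule, all the functionals from $\mathcal X_k$ have modulus at most one on $f_\xi$. Lemma A.2 then gives

$$\|f_\xi\|_u\le e^{o(\kappa)},\qquad\|f_\xi\|\le e^{\kappa/2+o(\kappa)}.$$

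Apply Lemma A.4 to all the selected frequencies, with $c_{\xi\xi'}=\hat f_{\xi'}(|\xi|)e^{-\kappa u(|\xi|/\kappa)}$. Since $|\Xi|\le2KN\kappa$, the expected number of singular values below $e^{-\gamma\kappa/2}$ is $o(N\kappa)$.

Let $g_k=\sum_{k(\xi)=k}\lambda_\xi f_\xi$. Require $\lambda$ to be orthogonal to the corresponding right singular vectors, and require $g_k=0$ unless source $k$ is good and interior. Then $Tg$ is supported in the block, and $(M\lambda)_\xi=e^{-\kappa u(|\xi|/\kappa)}\widehat{Tg}(\xi)$. Parseval's identity and $u\ge0$ give

$$\ell\|Tg\|\ge|M\lambda|\ge e^{-\gamma\kappa/2}|\lambda|\ge e^{-(1+\gamma)\kappa/2-o(\kappa)}\|g\| .$$

Different blocks contribute orthogonal functions. Hence $\|g\|\le e^{(1/2+\gamma)\kappa}\|Tg\|$ on a subspace of $\mathcal E^J$ of expected codimension at most $(16K/\ell+o(1))J\kappa$. This inequality does not involve $\ell$, which is arbitrary. The least codimension on which it holds therefore has expectation $o(J\kappa)$.

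Finally, write $f=g+f'$ with $g\in\mathcal E^J$ and $f'\perp\mathcal E^J$. By the definition of $\mathcal E$, $\|f'\|\le e^{2\kappa}\|P^\perp_{K\kappa}f\|$. Also $\|Tg\|\le\|Tf\|+\sqrt J\|f'\|$. The claim follows whenever $g$ lies in the subspace just found. ∎

**Lemma A.6 (High Frequencies).** Fix $r\le1$ and $K\ge1$. There is a subspace of $H_r^J$, of expected codimension at most $CJ\kappa/K$ with $C$ absolute, on which

$$\|f\|^2\le2\|Tf\|^2+2J\|P_{K\kappa}f\|^2 .$$

*Proof.* Fix a radial $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le2\}$. Put $F_\rho(x)=\mathcal J_0(\rho|x|)\chi(x)$. Let $\Gamma(\rho)$ be the matrix with zero diagonal and off-diagonal entries $F_\rho(s_j-s_k)$. Sources more than $2$ apart have disjoint footprints, so

$$\|Tf\|^2=\|f\|^2+\frac1{2\pi}\int_0^\infty\hat f(\rho)^*\,\Gamma(\rho)\,\hat f(\rho)\,\rho\,d\rho .$$

The part with $\rho\le K\kappa$ is at least $-J\|P_{K\kappa}f\|^2$.

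The remaining part is a quadratic form on $H_r^J$. Let $q$ be the dimension of its spectral subspace for $(-\infty,-\frac12]$. The claimed inequality holds on the orthogonal complement. For a unit vector $f$ in that spectral subspace, Jensen's inequality gives

$$\frac1{16}\le\frac1{2\pi}\int_{K\kappa}^\infty\hat f^*\Gamma^4\hat f\,\rho\,d\rho .$$

Summing over an orthonormal basis and using (F2) gives $q\le16\int_{K\kappa}^\infty\operatorname{tr}\Gamma(\rho)^4d\rho$.

The bound on $\mathcal J_0$ gives $\|F_\rho\|_2^2\le C/\rho$ and $\|F_\rho\|_4^4\le C\rho^{-2}\log\rho$. The transform $\hat F_\rho$ is an average of the Schwartz function $\hat\chi$ over a circle of radius $\rho$, so $\|\hat F_\rho\|_\infty\le C/\rho$. Sort the closed walks of length four according to whether they visit two, three or four sources:

$$\mathbb E\operatorname{tr}\Gamma^4\le CJ\Big(\kappa\|F_\rho\|_4^4+\kappa^2\|F_\rho\|_2^4+\kappa^3\|\hat F_\rho\|_\infty^2\|F_\rho\|_2^2\Big).$$

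For the last term, note that the operator with kernel $F_\rho(x-x')$ on $L^2([0,L]^2)$ has norm at most $\|\hat F_\rho\|_\infty$ and Hilbert–Schmidt norm at most $L\|F_\rho\|_2$. Integrating over $\rho\ge K\kappa$ gives $\mathbb Eq\le CJ\kappa/K$. ∎

The next lemma passes from most directions of the whole system to every direction of one source.

**Lemma A.7 (Transfer to One Source).** Fix $0<\gamma<r\le1$ and $B\ge1$. Let $I_0\subset\{2,\dots,J\}$ be deterministic, with $|I_0|\ge\gamma J/2$. Let

$$\mathcal N(f)^2=\alpha\|Tf\|^2+\beta\|Pf\|^2,$$

where $\alpha,\beta\ge0$ and the radial frequency projection $P$ are deterministic. Suppose that $\|f\|\le\mathcal N(f)$ on a subspace of $H_r^J$ of expected codimension at most $\delta J\kappa$.

Then, with probability at least $1-C_{\gamma,B}\,\delta$, every $f\in H_{r-\gamma}^J$ with $f_j=0$ for $j\in I_0$ satisfies

$$\|f_1\|\le e^{3\gamma\kappa}\big(\mathcal N(f)+e^{-B\kappa}\|f\|\big).$$

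*Proof.* *Step 1: Few unstable directions involve source 1.* Let $V$ be the spectral subspace of $\mathcal N^2$ for $[0,1)$. By the min–max principle, $\mathbb E\dim V\le\delta J\kappa$. Let $D_j$ be the operator on $V$ with quadratic form $\|v_j\|^2$, and define

$$\Psi(I)=\log\det\Big(\mathrm{Id}+e^{2B\kappa}\sum_{j\in I}D_j\Big)\le3B\kappa\dim V .$$

The increment from adding an index to $I$ decreases as $I$ grows. The sources are exchangeable, so $\mathbb E\Psi(I)$ is a concave function of $|I|$ that vanishes at zero. Consequently,

$$\mathbb E\big[\Psi(I_0\cup\{1\})-\Psi(I_0)\big]\le\frac{\mathbb E\Psi(I_0)}{|I_0|}\le\frac{6B\delta\kappa^2}\gamma .$$

This increment equals $\sum_i\log(1+\theta_i)$, where the $\theta_i$ are the eigenvalues of $D_1$ relative to $e^{-2B\kappa}\mathrm{Id}+\sum_{j\in I_0}D_j$. The expected number of $\theta_i$ above $e^{2\gamma\kappa}$ is thus at most $3B\delta\kappa/\gamma^2$.

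Put $q=\lfloor c_1\gamma^2\kappa\rfloor$, with $c_1$ a small absolute constant. With probability at least $1-C_{\gamma,B}\delta$, there is a subspace $V_0\subset V$ of codimension at most $q$ on which

$$\|v_1\|^2\le e^{2\gamma\kappa}\Big(e^{-2B\kappa}\|v\|^2+\sum_{j\in I_0}\|v_j\|^2\Big).$$

Suppose that $g\in H_r^J$ vanishes on $I_0$ and that its projection $v$ onto $V$ lies in $V_0$. Since $\|g-v\|\le\mathcal N(g)$, we obtain

$$\|g_1\|\le2e^{\gamma\kappa}\big(\mathcal N(g)+e^{-B\kappa}\|g\|\big).\tag{4}$$

*Step 2: A filter avoids those directions.* Given $f$, consider

$$\hat g_j=\varphi\hat f_j,\qquad\varphi(\rho)=\sum_{i=0}^q\lambda_i\cos(i\gamma\rho/q).$$

By (F1), $g\in H_r^J$. There are $q+1$ coefficients, so some nonzero $\varphi$ makes the projection of $g$ lie in $V_0$. Normalize it by $\sup_{\mathbb R}|\varphi|=1$. Then $\mathcal N(g)\le\mathcal N(f)$ and $\|g\|\le\|f\|$.

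By (F4), $|\varphi|\ge e^{-Cq}$ on at least half of every interval of length $l=2\pi q/\gamma$. Every square of side $10l$ contains a disc of radius $l$ whose center has modulus at least $3l$. Each circle about the origin whose radius is within $l/2$ of that modulus meets the disc in length at least $l$. The set $\{\xi:|\varphi(|\xi|)|\ge e^{-Cq}\}$ therefore fills at least $1/200$ of the square.

Now (F3) gives $\|g_1\|\ge e^{-Cq/\gamma}\|f_1\|\ge e^{-\gamma\kappa}\|f_1\|$, if $c_1$ is small enough. Combine this with (4). ∎

### A.5 Proof of Theorem 3.2

Fix a small $\gamma>0$. Add $\lceil\gamma J\rceil$ auxiliary independent uniform sources with zero curves, and let them form $I_0$. Change the unit of length so that the original range becomes $1-4\gamma$. These changes multiply $\kappa$ by a factor between $1$ and $1+C\gamma$. Below, $J$ and $\kappa$ denote the new values, and $r=1-\gamma$.

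*Step 1: Remove the baseline.* Let $\phi$ be a radial probability density supported in $\{|x|\le\gamma/(p+1)\}$. Define $f\in H_{1-3\gamma}^J$ by

$$\hat f_j=(1-\hat\phi)^{p+1}\hat h_j .$$

The corresponding convolution annihilates $\mu$, so it sends $\mu+Th$ to $Tf$. On the support of $Tf$ it uses only values in $\Omega$. Hence

$$\|Tf\|+e^{-B\kappa}\|f\|\le C\Delta .$$

The multiplier is bounded away from zero on $|\xi|\ge1$. Thus $\|P_\rho^\perp h_1\|\le C\|P_\rho^\perp f_1\|$ for $\rho\ge1$, and (F3) gives $\|h_1\|\le C\|f_1\|$.

*Step 2: Separate the frequencies.* Since $\log J=O(\kappa)$, we can fix $B'$ with $2\sqrt Je^{(3-B')\kappa}\le e^{-B\kappa}$.

Let $k=2\lceil\kappa\rceil$, and consider the probability density on $\mathbb R^2$ proportional to $\operatorname{sinc}(\gamma|\xi|/k)^{k}$. Its inverse transform is supported in $\{|x|\le\gamma\}$. For every sufficiently large fixed $K$, its mass outside radius $K\kappa$ is at most

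$$C\int_{K\kappa}^\infty\Big(\frac{k}{\gamma\rho}\Big)^{k}\rho\,d\rho\le e^{-B'\kappa}.$$

Let $\hat\psi$ be its convolution with the indicator of $\{|\xi|\le2K\kappa\}$. Then $\psi$ is supported in $\{|x|\le\gamma\}$, $0\le\hat\psi\le1$, and

$$1-\hat\psi\le e^{-B'\kappa}\ \text{ on }|\xi|\le K\kappa,\qquad\hat\psi\le e^{-B'\kappa}\ \text{ on }|\xi|\ge3K\kappa .$$

*Step 3: Apply the lemmas.* Apply Lemma A.7 to $\psi*f$, using the form in Lemma A.5 with $3K$ in place of $K$. Apply it also to $f-\psi*f$, using the form in Lemma A.6. With probability at least $1-C_{\gamma,B}/K-o(1)$, simultaneously for all $h$ and $\mu$,

$$\|\psi*f_1\|\le Ce^{(1/2+5\gamma)\kappa}\Delta,\qquad\|f_1-\psi*f_1\|\le Ce^{3\gamma\kappa}\Delta .$$

By Step 1, it follows that

$$\|h_1\|\le Ce^{(1/2+5\gamma)\kappa}\Delta,\qquad\|P^\perp_{3K\kappa}h_1\|\le Ce^{3\gamma\kappa}\Delta .$$

For $\gamma$ small relative to $\eta$, these imply the theorem's inequalities in the original units. Those inequalities involve neither $K$ nor the auxiliary sources. Letting $K\to\infty$ shows that their probability tends to one. ∎

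### A.6 Proof of Theorem 3.3

Fix a small $\gamma<d_0/2$. Change the unit of length so that the original range becomes $1+3\gamma$, and let $\kappa$ denote the new value of $\pi J/L^2$. Fix $\tau>0$, to be chosen small in terms of $\gamma$. In this proof $C$ is absolute.

Take $b=1$ and work in a typical block. For good $k$, let $\mathcal X_k$ consist of all $|\xi|/\kappa\le1$ with $\xi\in S_k$, and put $\Pi_k=\Pi_{\mathcal X_k}$. Let $\Xi$ collect all these frequencies.

*Step 1: Cancel every frequency up to $\kappa$.* For $\xi\in\Xi\cap S_k$ and $x=|\xi|/\kappa$, define the even polynomial

$$Q_\xi(z)=e^{\kappa U(x)}\frac{2x\,\Pi_k(z)}{\Pi_k'(x)(z^2-x^2)} .$$

The function $Q_\xi e^{-\kappa U}$ equals one at $x$ and zero on the rest of $\mathcal X_k$. By Lemma A.1, its modulus is at most $e^{o(\kappa)}$ on $[-1,1]$. Form the matrix $M$ of Lemma A.4 with $c_{\xi\xi'}=(Q_{\xi'}e^{-\kappa U})(|\xi|/\kappa)$. In expectation, it has $o(N\kappa)$ singular values below $e^{-\tau\kappa}$.

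Let $q=\lfloor\tau\kappa\rfloor$. For good $k$ put

$$G_k(z)=\Pi_k(z)\sum_{0\le i<q}\theta_{k,i}z^{2i}+\sum_{\xi\in\Xi\cap S_k}\lambda_\xi Q_\xi(z),$$

and put $G_k=0$ otherwise. We want

$$\sum_kG_k(|\xi|/\kappa)\,e^{-\mathrm i\xi\cdot s_k}=0\qquad\text{for all }\xi\in\Lambda\text{ with }|\xi|\le\kappa .\tag{5}$$

After weighting by $e^{-\kappa U}$, the equations for $\xi\in\Xi$ read $M\lambda=-M'\theta$, with $\|M'\|\le e^{o(\kappa)}$. Require $M'\theta$ to be orthogonal to the left singular vectors of $M$ with singular values below $e^{-\tau\kappa}$. The minimum-norm solution $\lambda$ is then linear in $\theta$ and satisfies $|\lambda|\le e^{\tau\kappa+o(\kappa)}|\theta|$.

Both $\Xi$ and $\{\xi\in\Lambda:|\xi|\le\kappa\}$ have $(1+o(1))N\kappa/4$ elements. The rest of (5) therefore imposes $o(N\kappa)$ linear conditions on $\theta$. Also require $G_k=0$ for each source that is not interior, which costs at most $\kappa$ conditions per source. The admissible $\theta$ form a subspace $\Theta$ of expected codimension at most $(8/\ell+o(1))N\kappa$.

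The diagonal entries of the orthogonal projection onto $\Theta^\perp$ sum to $\operatorname{codim}\Theta$. For all but $2\operatorname{codim}\Theta/q$ good labels $k$, some diagonal entry $(k,i)$ is thus at most $1/2$. Projecting that coordinate vector onto $\Theta$ gives

$$\theta\in\Theta,\qquad|\theta|\le1,\qquad\theta_{k,i}\ge\tfrac12 .$$

Over all blocks, this succeeds for an expected fraction at least $1-C/(\ell\tau)-o(1)$ of the sources. Fix such a source $k_0$ and its vector $\theta$.

*Step 2: The polynomial of source $k_0$ is large near zero.* Each $G_k$ has degree at most $\kappa/2+3\tau\kappa$, and $|G_k|\le e^{\kappa U+3\tau\kappa}$ on $[-1,1]$. At infinity, $U(z)=\frac12\log|z|+o(1)$.

Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The function

$$v_k=\log|G_k|-\kappa U-3\tau\kappa(1+g)$$

is subharmonic and bounded above off $[-1,1]$. By the maximum principle, $v_k\le0$ everywhere.

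The coefficient of $z^{2i}$ in the Laurent series of $G_{k_0}/\Pi_{k_0}$ at infinity is $\theta_{k_0,i}$. By Cauchy's estimate, $|G_{k_0}/\Pi_{k_0}|\ge1/2$ at some $z_0$ with $|z_0|=2$. Lemma A.1 then gives $v_{k_0}(z_0)\ge-C\tau\kappa$.

Seen from $z_0$, the interval $[0,\sqrt\tau]$ has harmonic measure at least $\sqrt\tau/C$. Since $v_{k_0}\le0$, it follows that

$$v_{k_0}(x_*)\ge-C\sqrt\tau\,\kappa\qquad\text{for some }x_*\in[0,\sqrt\tau].\tag{6}$$

*Step 3: Construct the curves.* Define radial functions $f_k$ by

$$\hat f_k(\kappa z)=e^{-\kappa/2}\,W(z)\,G_k(z)\,(\operatorname{sinc}z)^{\lceil4\tau\kappa\rceil},$$

and give sources in other blocks the zero curve. We have $e^{g(z)}\le2(1+|z|)$ and $|\operatorname{sinc}z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$. Together with $v_k\le0$ and Lemma A.1, these give

$$|\hat f_k(\kappa z)|\le(1+|z|)^{-5}\exp\Big(\kappa\big(u(z)-\tfrac12\big)+C\tau\kappa\,(1+|\operatorname{Im}z|)\Big).\tag{7}$$

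By (2), (F1) and Fourier inversion, $f_k\in H_{1+C\tau}$ and $\|f_k\|_{C^2}\le e^{C\tau\kappa}$.

The function $Tf$ is supported in the block. By (5), its Fourier coefficients vanish for $|\xi|\le\kappa$. At all other frequencies $u(|\xi|/\kappa)=0$, so Parseval's identity and (7) give

$$\|Tf\|\le e^{-\kappa/2+C\tau\kappa}.$$

On the other hand, (6), Lemma A.1 and $u(x_*)\ge\frac12-\sqrt\tau$ give

$$\|f_{k_0}\|_{L^1}\ge|\hat f_{k_0}(\kappa x_*)|\ge e^{-C\sqrt\tau\kappa}.\tag{8}$$

*Step 4: Concentrate the change at the source.* In the inversion formula for $f_{k_0}(x)$, shift $\xi$ by $\mathrm i\kappa y\,x/|x|$, where $0<y\le1$. The corresponding argument $z$ in (7) satisfies $|\operatorname{Im}z|\le y$ and $|z|^2\ge|\xi|^2/\kappa^2-1$. By (2),

$$|f_{k_0}(x)|\le\exp\Big(-\kappa y|x|+\kappa\int_0^1\big(\sqrt{v^2+y^2}-v\big)dv+C\tau\kappa\Big).$$

The integral is $o(y)$ as $y\downarrow0$. There is therefore a $c_\gamma>0$, depending only on $\gamma$, such that

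$$|f_{k_0}(x)|\le e^{-c_\gamma\kappa+C\tau\kappa}\qquad\text{for }|x|\ge\gamma .$$

Choose $\tau$ so small that $C\sqrt\tau\le\min(\gamma,c_\gamma)/10$ for all the constants above. Then (8) shows that $\int_{|x|\le\gamma}|f_{k_0}|\ge\frac12e^{-C\sqrt\tau\kappa}$.

Let $\psi=\overline{f_{k_0}}/|f_{k_0}|$ where $|x|\le\gamma$ and $f_{k_0}\ne0$, and let $\psi=0$ elsewhere. Set

$$h_k=e^{-\gamma\kappa}\operatorname{Re}(\psi*f_k).$$

This real family lies in $H_{1+2\gamma}^J$ and satisfies

$$\max_k\|h_k\|_{C^2}\le1,\qquad\|Th\|\le e^{-\kappa/2},\qquad h_{k_0}(0)=e^{-\gamma\kappa}\int_{|x|\le\gamma}|f_{k_0}|\ge e^{-2\gamma\kappa}.$$

Moreover, $|h_{k_0}(d)|\le e^{-c_\gamma\kappa/2}h_{k_0}(0)$ for $d\ge2\gamma$.

Return to the original units and divide by a constant. For $\gamma$ small relative to $\eta$, this gives the theorem's inequalities for source $k_0$, with $r=(1+2\gamma)/(1+3\gamma)$.

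By Step 1 and exchangeability, such a family exists for source 1 with probability at least $1-C/(\ell\tau)-o(1)$. This event does not involve $\ell$, which can be taken arbitrarily large. ∎
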